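# A note on critical dimensions for weakly smooth Gaussian likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen (2014) showed, with a contrast that is not a likelihood, that the Fisher expansion of a profile estimator needs $d^3/n\to0$ if the expected contrast is only quadratic up to a cubic error. Here $d$ is the full dimension and $n$ the sample size. We determine how far this improves in correctly specified Gaussian regression, when the mean map is bi-Lipschitz and the same weak condition holds at every parameter in a ball of radius $R\le1$. For target dimension $p$, for $2\le d\le\sqrt n$, and for $R$ above a large multiple of $\sqrt{d/n}$, the worst-case error has the exact order
$$(p^2d/n)^{1/4}+d\,(\log n+R^{-1/2})/\sqrt n .$$
For a scalar target the critical dimension thus rises from $n^{1/3}$ on the smallest ball to $\sqrt n/\log n$ on a fixed ball, and an explicit example shows that it rises no further. The Wilks expansion has the same critical dimension if $p$ is bounded. For fixed $R$ and growing $p$ its critical ratio is $pd^2/n$, up to a factor $\log^2n$.

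*AMS Subject Classification:* Primary 62F10. Secondary 62F12, 62J02.

## 1 Introduction

This note studies the critical dimension of profile estimation when the criterion is a true likelihood with little smoothness. Let $\mathcal L(\upsilon)$ be a contrast with parameter $\upsilon=(\theta,\eta)\in\Upsilon\subset\mathbb R^p\times\mathbb R^{d-p}$. Put
$$\breve L(\theta)=\max_{\eta}\mathcal L(\theta,\eta),\qquad \tilde\upsilon=(\tilde\theta,\tilde\eta)\in\operatorname*{argmax}_\Upsilon\mathcal L,\qquad \upsilon^*=(\theta^*,\eta^*)=\operatorname*{argmax}_\Upsilon\mathbb E\mathcal L .$$
With the efficient information $\breve D^2$ and the standardized efficient score $\breve\xi$, the errors of the Fisher and Wilks expansions are
$$\Delta_F=\|\breve D(\tilde\theta-\theta^*)-\breve\xi\|,\qquad \Delta_W=\bigl|2\breve L(\tilde\theta)-2\breve L(\theta^*)-\|\breve\xi\|^2\bigr| .$$

Andresen and Spokoiny (2014) prove that $\Delta_F$ is small if $d^2/n$ is small, and that $\Delta_W$ is small if $pd^2/n$ is small. They use a Lipschitz-type condition $(\mathcal L_0)$ on the Hessian of $\mathbb E\mathcal L$, and another one, $(\mathcal{ED}_1)$, on the gradient of $\mathcal L-\mathbb E\mathcal L$.

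Andresen (2014) adds two examples. In the first, $(\mathcal L_0)$ is replaced by the condition $(\mathcal L_0)'$ of Spokoiny (2012), which only asks that $\mathbb E\mathcal L$ be quadratic up to a cubic error. The critical ratio for a scalar target then becomes $d^3/n$. In the second, $p\asymp d$ and the Wilks expansion fails before the Fisher expansion does. Neither contrast is the log-likelihood of the data.

This leaves two questions.

1. How much of the loss from $d^2/n$ to $d^3/n$ remains for a true likelihood whose only local smoothness is $(\mathcal L_0)'$?
2. For which target dimensions do the two expansions then differ?

We treat Gaussian regression with a bi-Lipschitz mean map and $2\le d\le\sqrt n$. Since the true parameter is unknown, we impose $(\mathcal L_0)'$ at every point of a ball of radius $R\le1$, with a fixed and sufficiently large constant. If $R$ exceeds a large multiple of $\sqrt{d/n}$, the worst case of $\Delta_F$ has the exact order
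$$\Bigl(\frac{p^2d}{n}\Bigr)^{1/4}+\frac{d}{\sqrt n}\bigl(\log n+R^{-1/2}\bigr).$$
On the smallest ball the whole loss remains. On a fixed ball and for a scalar target, exactly one logarithm remains.

For the second question let $R$ be fixed, $p\asymp n^x$ and $d\asymp n^y$. The Fisher expansion holds on the whole class if and only if $y<1/2$ and $2x+y<1$. The Wilks expansion does so if and only if $x+2y<1$. The critical exponents therefore differ for intermediate $p$ and agree for $p\asymp d$, the case in which Andresen (2014) separates them.

General results with a ratio near $d^2/n$ or better use more smoothness or more structure; see Portnoy (1988), Kuchibhotla (2018), Gauss and Nagler (2024) and Spokoiny (2024). In our class the likelihood need not be concave, and the score is only Hölder continuous of order $1/2$ in mean square. For scores of that regularity, as in quantile regression, He and Shao (2000) need $d^3/n\to0$ up to logarithms.

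Our upper bound has two ingredients. The first is that the increments of the derivative of the mean map are almost orthogonal to its tangent space. This is related to the result of De Lellis and Inauen (2020) on the Levi-Civita connection of $C^{1,\alpha}$ isometric immersions with $\alpha>1/2$. We need a dimension-free estimate at $\alpha=1/2$. The second is the isometry for Skorokhod integrals, which Bellec and Zhang (2021) apply in high-dimensional inference. We use it on a Gibbs measure with replicas, a device from spin glass theory (Talagrand, 2011).

The proof relies on Gaussian noise. The lower bounds concern the two expansions above, and not other estimators or tests.

## 2 The model and the upper bound

Let $\mathcal H$ be a separable Hilbert space and $W$ an isonormal Gaussian process on it. Let $\Upsilon\subset\mathbb R^d$ be compact and $\mu:\Upsilon\to\mathcal H$ a known map. We observe $Y=\mu(\upsilon^*)+n^{-1/2}W$, so that
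$$\mathcal L(\upsilon)-\mathcal L(\upsilon^*)=\sqrt n\,W\bigl(\mu(\upsilon)-\mu(\upsilon^*)\bigr)-\frac n2\|\mu(\upsilon)-\mu(\upsilon^*)\|^2. \tag{2.1}$$
This covers nonlinear regression with fixed design and Gaussian errors, as well as signals in white noise. We use continuous versions of all processes and measurable choices of all maximizers.

Write $F[h]=h^\top Fh$. For $K\ge1$ and $0<R\le1$, let $\mathcal M(K,R)$ be the class of models that satisfy the following two conditions.

**$(\mathcal B)$** For all $a,b\in\Upsilon$,
$$K^{-1}\|a-b\|\le\|\mu(a)-\mu(b)\|\le K\|a-b\| .$$

**$(\mathcal L_R)'$** The open ball of radius $R$ around $\upsilon^*$ lies in $\Upsilon$. There are symmetric matrices $F(a)$ such that for all $a,b$ in this ball
$$\bigl|\,\|\mu(b)-\mu(a)\|^2-F(a)[b-a]\,\bigr|\le K\|b-a\|^3 .$$

**Remark 2.1.** The Kullback–Leibler divergence between the parameters $a$ and $b$ equals $n\|\mu(b)-\mu(a)\|^2/2$. So $(\mathcal L_R)'$ says that $(\mathcal L_0)'$ holds whichever point of the ball is true. Andresen (2014) imposes $(\mathcal L_0)'$ at one point only, but keeps $(\mathcal{ED}_1)$. We drop $(\mathcal{ED}_1)$. In model (2.1) it would make $\nabla\mu$ Lipschitz, which brings back the smoothness that $(\mathcal L_0)'$ is meant to remove.

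**Remark 2.2.** Let $\mu(\upsilon)$ be the function $x\mapsto(\upsilon^\top x)_+$ in $L^2(N(0,I_d))$, and let $\Upsilon$ be the ball of radius $1/2$ around a unit vector $\upsilon^*$. If $\varphi$ is the angle between $a$ and $b$, the formula of Cho and Saul (2009) gives
$$\|\mu(a)-\mu(b)\|^2=\tfrac12\|a-b\|^2-\pi^{-1}\|a\|\|b\|(\sin\varphi-\varphi\cos\varphi).$$
This model lies in $\mathcal M(K,1/2)$ for an absolute $K$. For $d\ge2$ its derivative is not Lipschitz.

By Lemma 2.6 below, $\mu$ is differentiable near $\upsilon^*$. The score $\nabla\mathcal L(\upsilon^*)=(\nabla_\theta,\nabla_\eta)$ then has covariance $nF(\upsilon^*)$. As usual, set
$$nF(\upsilon^*)=\begin{pmatrix}D^2&A\\A^\top&H^2\end{pmatrix},\qquad \breve D^2=D^2-AH^{-2}A^\top,\qquad \breve\xi=\breve D^{-1}(\nabla_\theta-AH^{-2}\nabla_\eta).$$
Throughout we assume $1\le p\le d$ and $2\le d\le\sqrt n$, and we define
$$r=\sqrt{d/n},\qquad \Gamma=\log n+R^{-1/2},\qquad \varepsilon=\Gamma d/\sqrt n,\qquad \diamondsuit=\sqrt{pr}+\varepsilon . \tag{2.2}$$

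**Theorem 2.1.** *For $K\ge1$ and $\alpha\in(0,1)$ there is a constant $C=C(K,\alpha)$ with the following property. If $Cr\le R\le1$, then in every model of $\mathcal M(K,R)$, with probability at least $1-\alpha$,*
$$\Delta_F\le C\diamondsuit,\qquad \Delta_W\le C\bigl(\diamondsuit+\diamondsuit^2+\sqrt p\,\varepsilon\bigr).$$

### 2.1 Critical radius and critical dimension

We now show that neither term of $\diamondsuit$ can be reduced. In all examples $\Upsilon$ is the closed unit ball and $\upsilon^*=0$. Let
$$Q(\upsilon)=\|\upsilon\|^2e_1-\upsilon_1\upsilon,\qquad \gamma(\rho)=\log(1/\rho)+(\rho\vee R)^{-1/2}.$$
With a small absolute constant $\kappa_1>0$, consider
$$\mu_1(\upsilon)=\upsilon+\kappa_1\gamma(\|\upsilon\|)Q(\upsilon)\in\mathbb R^d,\qquad \mu_2(\upsilon)=\bigl(\upsilon,\ \|\upsilon\|^{1/2}\upsilon\bigr)\in\mathbb R^{2d},$$
where $\mu_1(0)=0$.

Since $h^\top Q(h)=0$ for all $h$, a large multiple of $Q$ can stay hidden from the cubic term of the divergence. It still shifts the estimator. The factor $\log(1/\rho)$ is a second-order analogue of the logarithmically rotating maps of small strain in John (1961). The second model has expected contrast $-\frac n2(\|\upsilon\|^2+\|\upsilon\|^3)$, so it realizes the cubic term of Andresen (2014) by a likelihood.

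**Theorem 2.2.** *There are absolute constants $K_0,n_0,c>0$ such that for $n\ge n_0$ and $r\le R\le1$ both models lie in $\mathcal M(K_0,R)$, and the following holds.*

1. *For $\mu_1$ we have $\mathbb P(\Delta_F\ge c\varepsilon)\ge0.9$.*
2. *If $\sqrt{pr}\ge\varepsilon$, then for $\mu_2$ we have $\mathbb P(\Delta_F\ge c\sqrt{pr})\ge0.9$.*

*In particular, $\mathbb P(\Delta_F\ge c\diamondsuit/2)\ge0.9$ in one of the two models.*

Let $p,d,R$ depend on $n$. We say that an expansion *holds on the class* if its error tends to zero in probability, uniformly over $\mathcal M(K,R)$. Theorems 2.1 and 2.2 give the following.

**Corollary 2.3.** *Fix $K\ge K_0$ and let $R/r\to\infty$. The Fisher expansion holds on the class if and only if*
$$\frac{p^2d+d^2(\log^2n+R^{-1})}{n}\to0. \tag{2.3}$$

For a scalar target the critical dimension is thus $\sqrt n/\log n$ if $R$ is fixed. It is $n^{(1-\varrho)/2}$ if $R=n^{-\varrho}$ with $0<\varrho<1/3$. At the smallest radius $R=Cr$ we have $\diamondsuit\asymp(d^3/n)^{1/4}$, which is the error in the first example of Andresen (2014).

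### 2.2 Wilks versus Fisher

Our third model is flat on the hypothesis $\theta=0$ and rough away from it. Let $\Phi:\mathbb R^d\to\mathcal H_0$ be the feature map of the Gaussian kernel, so that $\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2/2}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. With a small absolute constant $\kappa>0$, put
$$s=\kappa\sqrt{p/n},\qquad \mu_3(\upsilon)=\bigl(\upsilon,\ s^{3/2}\chi(\|\theta\|/s)\,\Phi(\upsilon/s)\bigr)\in\mathbb R^d\oplus\mathcal H_0 .$$

**Theorem 2.4.** *The constants of Theorem 2.2 can be chosen so that the following also holds for $n\ge n_0$ and $r\le R\le1$.*

1. *The model $\mu_3$ lies in $\mathcal M(K_0,R)$ and satisfies $\mathbb P\bigl(\Delta_W\ge cd\sqrt{p/n}\bigr)\ge1/3$.*
2. *If $p\le d/2$, the model $\mu_1$ satisfies $\mathbb P\bigl(\Delta_W\ge c\min(1,\varepsilon)\bigr)\ge1/10$.*

**Corollary 2.5.** *Fix $K\ge K_0$.*

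1. *If $p$ is bounded and $R/r\to\infty$, the Wilks expansion holds on the class if and only if (2.3) holds.*
2. *If $R$ is fixed, then $pd^2\log^2n/n\to0$ is sufficient for it, and $(p+\log^2n)d^2/n\to0$ is necessary.*

*Proof.* Sufficiency follows from Theorem 2.1. For necessity, the first part of Theorem 2.4 forces $pd^2/n\to0$, and hence $p^2d/n\to0$. Suppose that $\varepsilon$ stays away from zero along a subsequence. In case 1 this gives $d\to\infty$. In case 2 it gives $d\gtrsim\sqrt n/\log n$ and $p=o(\log^2n)$. In both cases $p\le d/2$ eventually, so the expansion fails by the second part of Theorem 2.4. ∎

For example, let $R$ be fixed and $p\asymp n^{1/4}$. The Fisher expansion holds on the class for $d=o(\sqrt n/\log n)$, while the Wilks expansion already fails at $d\asymp n^{3/8}$. For growing $p$ we have not closed the logarithmic gap in the second part of the corollary.

### 2.3 Proof of Theorem 2.1

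Constants $C$, and those implied by $O(\cdot)$, depend only on $K$ and $\alpha$. Norms of linear maps are operator norms.

#### 2.3.1 Consequences of $(\mathcal L_R)'$

Put $\phi(u)=u\{R^{-1/2}+\log(1/u)\}$. On $(0,1]$ this function is increasing and satisfies $\phi(u)\ge u$ and $\sum_{j\ge0}\phi(2^{-j}u)\le C\phi(u)$.

**Lemma 2.6.** *There is an absolute $c_0>0$ such that on the ball of radius $c_0R$ around $\upsilon^*$ the map $\mu$ has a derivative $J$ with $J^\top J=F$. For $a,b$ in this ball and $u=\|a-b\|$,*
$$\|J(b)-J(a)\|\le C\sqrt u, \tag{2.4}$$
$$\|F(b)-F(a)\|\le C\phi(u), \tag{2.5}$$
$$\|J(a)^\top(J(b)-J(a))\|\le C\phi(u). \tag{2.6}$$

*Proof.* We shrink the ball by an absolute factor in each step, so that all points used lie where the earlier steps apply. Applying $(\mathcal L_R)'$ at both ends of a segment gives
$$\bigl|F(a)[b-a]-F(b)[b-a]\bigr|\le2K\|b-a\|^3. \tag{2.7}$$

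*Step 1: the derivative.* Let $x_\pm=\mu(a\pm h)-\mu(a)$. By $(\mathcal L_R)'$ and (2.7),
$$\|x_\pm\|^2=F(a)[h]+O(\|h\|^3),\qquad \|x_+-x_-\|^2=4F(a)[h]+O(\|h\|^3).$$
The parallelogram law yields
$$\|\mu(a+h)+\mu(a-h)-2\mu(a)\|\le C\|h\|^{3/2}.$$
Consecutive terms of the sequence $2^k\{\mu(a+2^{-k}h)-\mu(a)\}$ therefore differ by at most $C2^{-k/2}\|h\|^{3/2}$. Call its limit $J(a)h$. The same bound on second differences shows that $J(a)$ is additive. It is bounded by $(\mathcal B)$, and hence linear. The remainder
$$e_a(h)=\mu(a+h)-\mu(a)-J(a)h$$
has norm at most $C\|h\|^{3/2}$, and so $J(a)^\top J(a)=F(a)$. Now (2.4) follows by taking $\|h\|=u$ in the identity
$$(J(b)-J(a))h=e_a(b-a+h)-e_a(b-a)-e_b(h). \tag{2.8}$$

*Step 2: the information matrix.* Fix a unit vector $v$ and let $g(x)=F(x)[v]$. For $\tau>0$,
$$2\tau^2g(x)=F(x)[x-a-\tau v]+F(x)[x-a+\tau v]-2F(x)[x-a].$$
Let $\|x-a\|\le4\tau$. By (2.7) we may replace the three matrices on the right by $F(a+\tau v)$, $F(a-\tau v)$ and $F(a)$, at a cost of $O(\tau^3)$. So on this ball $g$ is within $C\tau$ of a polynomial of degree at most two.

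Put $G(\tau)=g(a+\tau(b-a)/u)-g(a)$ and $G_1(\tau)=G(2\tau)-2G(\tau)$. The expression $G_1(2\tau)-4G_1(\tau)$ vanishes when $g$ is such a polynomial, so here it is $O(\tau)$. Hence
$$\frac{|G_1(\tau)|}{\tau}\le\frac12\,\frac{|G_1(2\tau)|}{2\tau}+C,\qquad \frac{|G(\tau)|}{\tau}\le\frac{|G(2\tau)|}{2\tau}+\frac{|G_1(\tau)|}{2\tau}.$$

We iterate these bounds as in Marchaud's inequality. Let $\tau_j=2^ju$ for $0\le j\le m$, where $\tau_m$ is comparable to a small absolute multiple of $R$. By (2.4), $|G(\tau_m)|+|G_1(\tau_m)|\le C\sqrt R$. The first recursion gives $|G_1(\tau_j)|/\tau_j\le C+C2^{j-m}R^{-1/2}$. The second then gives $|G(u)|/u\le C(R^{-1/2}+m)$. Since $m\le\log_2(1/u)$ and $v$ was arbitrary, (2.5) follows.

*Step 3: the tangential part.* Let $T(h)=J(a)^\top e_a(h)$. For $\|h\|,\|h'\|\le u$, polarization, $(\mathcal L_R)'$ and (2.5) give
$$\langle\mu(a+h)-\mu(a),\,\mu(a+h')-\mu(a)\rangle=h^\top F(a)h'+O(u^2\phi(u)).$$
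Since $\langle e_a(h),e_a(h')\rangle=O(u^3)$, this means that
$$|T(h)^\top h'+T(h')^\top h|\le Cu^2\phi(u).$$
Subtract twice the same expression with $h/2$ in place of $h$. The terms with $T(h')$ cancel. Maximizing over $\|h'\|=u$ gives $\|T(h)-2T(h/2)\|\le Cu\phi(u)$. As $2^jT(2^{-j}h)\to0$, telescoping yields
$$\|T(h)\|\le Cu\sum_{j\ge0}\phi(2^{-j}u)\le Cu\phi(u).$$

Finally, multiply (2.8) by $J(a)^\top$, with $\|h\|=u$. The first two terms on the right are $O(u\phi(u))$ by the last bound. So is the third, because $J(a)^\top e_b(h)=J(b)^\top e_b(h)+O(u^2)$ by (2.4). This proves (2.6). ∎

#### 2.3.2 Localization

We may assume $\upsilon^*=0$ and $\mu(0)=0$. The substitution
$$(\theta,\eta)\mapsto n^{-1/2}(\breve D\theta,\ H\eta+H^{-1}A^\top\theta)$$
has singular values in $[1/K,K]$. It leaves $\Delta_F$ and $\Delta_W$ unchanged and maps $\mathcal M(K,R)$ into $\mathcal M(K^4,R/K)$. So we may also assume $F(0)=I_d$. Write
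$$\ell(a)=\frac{\mathcal L(a)-\mathcal L(0)}{n},\qquad Z(a)=\bigl(W(J(a)e_j)\bigr)_{j\le d},\qquad \xi=Z(0),\qquad X=\xi/\sqrt n .$$
Then $\xi\sim N(0,I_d)$, $\breve D=\sqrt nI_p$ and $\breve\xi=\xi_\theta$.

We use Dudley's bound, combined with Gaussian concentration, in the following form. If a separable centered Gaussian process $G$ has standard deviations at most $\sigma$ and covering numbers $\mathcal N(\cdot)$ in its canonical metric, then
$$\bigl\|\sup|G|\bigr\|_{L^q}\le C_q\Bigl(\sigma+\int_0^\sigma\sqrt{\log\mathcal N(x)}\,dx\Bigr). \tag{2.9}$$

By $(\mathcal B)$ this gives $\mathbb E\sup_{\|a\|\le u}|W(\mu(a))|\le Cu\sqrt d$. If $\ell(a)\ge0$ for some $a$ with $u/2<\|a\|\le u$, then this supremum is at least $\sqrt n\,u^2/(8K^2)$. That has probability at most $Cr/u$.

Summing over $u=2^j\lambda r$, $j\ge1$, we find $\lambda=\lambda(K,\alpha)$ and an event $\Omega_0$ of probability at least $1-\alpha/2$ with the following property. On $\Omega_0$ the vectors $X$ and $\tilde\upsilon$, and every maximizer of $\ell$ on $\{\theta=0\}$, have norm at most $\lambda r$.

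Let $B=B_\theta\times B_\eta$ be the product of the two centered closed balls of radius $2\lambda r$. Lemma 2.6 applies on $B$ because $R\ge Cr$. Put
$$t=\Gamma r^2=\varepsilon/\sqrt n .$$
Then $t\ge1/n$ and $\phi(u)\le\Gamma(u\vee t)$. Since $\mu(a)=\int_0^1J(\tau a)a\,d\tau$, the bounds (2.5) and (2.6) give for $a\in B$
$$\|J(0)^\top(J(a)-J(0))\|\le C\Gamma r,\qquad \|J(a)^\top\mu(a)-a\|\le Ct. \tag{2.10}$$

Next let $a,b,a',b'\in B$ form a set of diameter $u$. For $x$ on the segment $[a',b']$, two applications of (2.6) at $x$ give $\|J(x)^\top(J(a)-J(b))\|\le C\phi(u)$. Integrating along the segment, we obtain
$$\|(J(a)-J(b))^\top(\mu(a')-\mu(b'))\|\le C\Gamma(u\vee t)^2. \tag{2.11}$$

#### 2.3.3 Approximate concavity

By (2.4), $Z$ has a continuous version on $B$, and this version is the gradient of $a\mapsto W(\mu(a))$. So $\ell$ is continuously differentiable on $B$, and by (2.10)
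$$\|\nabla\ell(a)-n^{-1/2}Z(a)+a\|\le Ct. \tag{2.12}$$

Let $\omega(u)=\sup\{\|Z(a)-Z(b)\|:a,b\in B,\ \|a-b\|\le u\}$. This is the supremum of $W((J(a)-J(b))v)$ over such pairs and unit vectors $v$. By (2.4), this process has $\sigma\le C\sqrt{u\wedge1}$ and $\log\mathcal N(x)\le Cd\log(C/x)$. Thus (2.9) gives $\|\omega(u)\|_{L^q}\le C_q\sqrt{ud\log n}$ for $u\ge1/n$. Since $nt\ge d\log n$, every moment of
$$S_0=\sum_{j\ge0}2^{-3j/4}\,\frac{\omega(2^jt)}{t\sqrt n}$$
is bounded by a constant.

For all $u\ge0$ we have $n^{-1/2}\omega(u)\le S_0t(1+2u/t)^{3/4}$. Put $S=C(1+S_0^4)\ge1$. Young's inequality gives
$$n^{-1/2}\|Z(a)-Z(b)\|\le\tfrac14\|a-b\|+St,\qquad a,b\in B. \tag{2.13}$$
By (2.12), the same bound holds for $\nabla\ell(a)-\nabla\ell(b)+a-b$ if the constant in $S$ is large enough. Integrate it along $[a,b]$ and use $Stu\le u^2/8+2S^2t^2$. This gives
$$\Bigl|\ell(b)-\ell(a)-\nabla\ell(a)^\top(b-a)+\tfrac12\|b-a\|^2\Bigr|\le\tfrac14\|b-a\|^2+2S^2t^2 . \tag{2.14}$$

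#### 2.3.4 The noise at the maximizer

A uniform bound over $B$ only gives $\|Z(a)-\xi\|\lesssim\sqrt{dr}=(d^3/n)^{1/4}$. At a maximizer of $\ell$, projections of this vector obey a better bound.

**Lemma 2.7.** *Let $V$ be a $d\times k$ matrix with orthonormal columns. Assume one of the following.*

*(i) $\mathcal A=B$, and $V$ is deterministic.*

*(ii) $\mathcal A=\{z\}\times B_\eta$, where $z\in B_\theta$ and $V$ are measurable functions of $\xi_\theta$.*

*Then every maximizer $\hat a$ of $\ell$ on $\mathcal A$ satisfies*
$$\mathbb E\|V^\top(Z(\hat a)-\xi)\|\le C(\sqrt{kr}+\varepsilon).$$

*Proof. Step 1: a Gibbs measure.* Let $\beta=d/t^2$. Let $\pi$ be the probability density on $\mathcal A$ proportional to $e^{\beta\ell}$, with respect to Lebesgue measure on the affine hull of $\mathcal A$. If $\mathcal A$ is a point, $\pi$ is the point mass. We write $\pi[\cdot]$ for the average over independent draws $a,b,a',b'$ from $\pi$.

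Put $\psi=\ell(\hat a)-\ell$. Since $\mathcal A$ is convex, $\nabla\ell(\hat a)^\top(a-\hat a)\le0$ on $\mathcal A$. Applying (2.14) first at $\hat a$ and then at the midpoint of $a$ and $\hat a$ gives
$$\psi(a)\ge\tfrac14\|a-\hat a\|^2-2S^2t^2,\qquad \psi\Bigl(\frac{a+\hat a}2\Bigr)\le\frac{\psi(a)}2+2S^2t^2 .$$
The second inequality and the substitution $a\mapsto(a+\hat a)/2$ yield
$$\int_{\mathcal A}e^{-\beta\psi}\ge2^{-d}e^{-2dS^2}\int_{\mathcal A}e^{-\beta\psi/2}.$$
In other words, $\pi[e^{\beta\psi/2}]\le2^de^{2dS^2}$. The first inequality and Jensen's inequality now give $\pi[\exp\{\|a-\hat a\|^2/(8t^2)\}]\le2e^{3S^2}$. Hence
$$\pi\bigl[\|a-\hat a\|^4\bigr]\le CS^4t^4. \tag{2.15}$$
By (2.13), $\|Z(\hat a)-\pi[Z(a)]\|\le CS\varepsilon$. It remains to bound $V^\top\pi[Z(a)-\xi]$.

*Step 2: conditioning.* In case (i) let $\Pi=0$. In case (ii) let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $J(0)(\mathbb R^p\times\{0\})$. Put $\Pi'=I-\Pi$. Since $J(0)$ is an isometry, (2.10) gives
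$$\|\Pi(J(a)-J(0))\|\le C\Gamma r. \tag{2.16}$$
The part of $Z(a)-\xi$ that comes from the range of $\Pi$ thus has norm at most $C\Gamma r\|\xi_\theta\|$. The mean of this bound is at most $C\varepsilon$.

What is left is the vector with coordinates $\pi[W(g_j(a))]$, where
$$g_j(a)=\Pi'(J(a)-J(0))Ve_j,\qquad j\le k .$$
In case (ii) we condition on $\xi_\theta$. Then $\mathcal A$ and $g_j$ are deterministic, and $W$ is still isonormal on $\Pi'\mathcal H$.

*Step 3: integration by parts.* Let $\mathsf D$ and $\delta$ be the Malliavin derivative and the Skorokhod integral on $\Pi'\mathcal H$. We use two facts from Nualart (2006, Section 1.3). For a scalar functional $G$ and a fixed vector $h$, we have $\delta(Gh)=GW(h)-\langle\mathsf DG,h\rangle$. For a vector-valued functional $f$,
$$\mathbb E\,\delta(f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}(\mathsf Df\circ\mathsf Df). \tag{2.17}$$
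Both hold when the functional and its derivative are square integrable. In finite dimension $\delta(f)=W^\top f-\operatorname{div}f$, and (2.17) is Theorem 2.1 of Bellec and Zhang (2021).

The density $\pi(a)$ has moments of all orders, uniformly in $a$, and
$$\mathsf D\pi(a)=\beta n^{-1/2}\pi(a)\,\Pi'(\mu(a)-\pi[\mu]).$$
For $f_j=\pi[g_j(a)]$ we therefore have
$$\pi[W(g_j(a))]=\delta(f_j)+\operatorname{tr}\mathsf Df_j,\qquad \mathsf Df_j=\frac{\beta}{2\sqrt n}\,\pi\bigl[\Pi'(\mu(a)-\mu(b))\otimes(g_j(a)-g_j(b))\bigr].$$
Define the $k$-vector
$$\nu(a,b;a',b')=V^\top(J(a)-J(b))^\top\Pi'(\mu(a')-\mu(b')).$$
Then
$$(\operatorname{tr}\mathsf Df_j)_{j\le k}=\frac{\beta}{2\sqrt n}\,\pi[\nu(a,b;a,b)],$$
$$\sum_{j\le k}\operatorname{tr}(\mathsf Df_j\circ\mathsf Df_j)=\frac{\beta^2}{4n}\,\pi\bigl[\nu(a,b;a',b')^\top\nu(a',b';a,b)\bigr].$$

*Step 4: the two traces.* Let $u$ be the diameter of $\{a,b,a',b'\}$. We claim that $\|\nu\|\le C\Gamma(u\vee t)^2$. In case (i) this follows from (2.11).

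In case (ii) we have $\Pi J(0)(a'-b')=0$, because $a'$ and $b'$ have the same $\theta$-component. So (2.16) gives $\|\Pi(\mu(a')-\mu(b'))\|\le C\Gamma ru$ and $\|\Pi(J(a)-J(b))\|\le C\Gamma r$. Replacing $\Pi'$ by $I$ thus changes $\nu$ by at most $C\Gamma^2r^2u=C\Gamma tu$, and the claim again follows from (2.11).

By (2.15), $\pi[(u\vee t)^4]\le CS^4t^4$. Also $\beta\Gamma t^2/\sqrt n=\varepsilon$. Hence
$$\bigl\|(\operatorname{tr}\mathsf Df_j)_{j\le k}\bigr\|\le CS^2\varepsilon,\qquad \Bigl|\sum_{j\le k}\operatorname{tr}(\mathsf Df_j\circ\mathsf Df_j)\Bigr|\le CS^4\varepsilon^2 .$$
By (2.4), $\sum_j\|f_j\|^2\le Ckr$. Sum (2.17) over $j$ and average over $\xi_\theta$. This gives $\mathbb E\sum_j\delta(f_j)^2\le C(kr+\varepsilon^2)$, and the lemma follows. ∎

#### 2.3.5 Fisher expansion

On $\Omega_0$ the point $\tilde\upsilon$ is an interior maximizer of $\ell$ on $B$. So (2.12) gives $\|\sqrt n\,\tilde\upsilon-Z(\tilde\upsilon)\|\le C\varepsilon$. Lemma 2.7(i) with $V=(e_1,\dots,e_p)$ yields $\mathbb E[\Delta_F1_{\Omega_0}]\le C\diamondsuit$. By Markov's inequality, $\Delta_F\le C\diamondsuit$ on $\Omega_0$ outside a set of probability $\alpha/4$.

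#### 2.3.6 Wilks expansion

Let $M(z)=\max_{\eta\in B_\eta}\ell(z,\eta)$. On $\Omega_0$ we have $\breve L(\tilde\theta)-\breve L(0)=n\{\ell(\tilde\upsilon)-M(0)\}$. By (2.14) at $\tilde\upsilon$,
$$0\le n\{\ell(\tilde\upsilon)-M(X_\theta)\}\le n\{\ell(\tilde\upsilon)-\ell(X_\theta,\tilde\eta)\}\le\Delta_F^2+2S^2\varepsilon^2 .$$

For $\tau\in[0,1]$ let $z_\tau=\tau X_\theta1\{X_\theta\in B_\theta\}$, and let $\hat a_\tau$ maximize $\ell$ on $\{z_\tau\}\times B_\eta$. Put $V=(\xi_\theta,0)/\|\xi_\theta\|$. On $\Omega_0$ the function $\tau\mapsto M(\tau X_\theta)$ is Lipschitz. Wherever it is differentiable, its derivative is $X_\theta^\top\nabla_\theta\ell(\hat a_\tau)$. By (2.12),
$$n\frac{d}{d\tau}M(\tau X_\theta)=(1-\tau)\|\xi_\theta\|^2+\|\xi_\theta\|\bigl\{V^\top(Z(\hat a_\tau)-\xi)+O(\varepsilon)\bigr\}.$$
Integrating over $\tau$, we find that on $\Omega_0$
$$\Delta_W\le2\Delta_F^2+4S^2\varepsilon^2+2\|\xi_\theta\|\Bigl\{C\varepsilon+\int_0^1|V^\top(Z(\hat a_\tau)-\xi)|\,d\tau\Bigr\}.$$

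By Lemma 2.7(ii) with $k=1$, the integral has mean at most $C(\sqrt r+\varepsilon)$. Apply Markov's inequality to the integral, to $S$ and to $\|\xi_\theta\|$. Outside a further set of probability $\alpha/4$ we get $\Delta_W\le C(\diamondsuit^2+\sqrt{pr}+\sqrt p\,\varepsilon)$. This proves Theorem 2.1. ∎

### 2.4 Proof of Theorem 2.2

From here on all constants are absolute and $n$ is large. Note that $r\le n^{-1/4}$. Fix $L\ge1$ such that $\mathbb P(k/L\le\chi^2_k\le Lk)\ge0.99$ for every $k\ge1$. We call a chi-square variable *typical* when it lies in this range.

In all three examples let $X\sim N(0,I_d/n)$ denote the first $d$ coordinates of $Y$, and let $\xi=\sqrt nX$. Then $\breve D=\sqrt nI_p$ and $\breve\xi=\xi_\theta$.

#### 2.4.1 Conditions $(\mathcal B)$ and $(\mathcal L_R)'$

Let $N$ be a $C^1$ map on a ball and let $\sigma\ge0$ be 1-Lipschitz. Suppose that $\|\nabla N\|\le C\sigma^{1/2}$, and that $N$ is $C^2$ with $\|\nabla^2N\|\le C\sigma^{-1/2}$ where $\sigma>0$. Then
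$$\bigl|\,\|N(a+h)-N(a)\|^2-\|\nabla N(a)h\|^2\bigr|\le C\|h\|^3. \tag{2.18}$$
Indeed, if $\|h\|\le\sigma(a)/2$, the Taylor remainder is at most $C\|h\|^2\sigma(a)^{-1/2}$, and (2.18) follows by expanding the square. Otherwise $\sigma\le3\|h\|$ on the segment, and each of the two squares is at most $C\|h\|^3$.

For $\mu_2$, apply this to $N_2(\upsilon)=\|\upsilon\|^{1/2}\upsilon$ with $\sigma(\upsilon)=\|\upsilon\|$. This gives $(\mathcal L_R)'$, and $(\mathcal B)$ holds because $N_2$ is Lipschitz.

For $\mu_1$, let $N_1(\upsilon)=\gamma(\|\upsilon\|)Q(\upsilon)$. On $(0,1]$ we have $\gamma(\rho)+\rho|\gamma'(\rho)|\le C\rho^{-1/2}$, apart from the kink at $\rho=R$. So $\|N_1(\upsilon)\|\le C\|\upsilon\|^{3/2}$, and $\|\nabla N_1(\upsilon)\|\le C\|\upsilon\|^{1/2}$ for $\|\upsilon\|\ne R$. Choose $\kappa_1$ such that $\kappa_1N_1$ is $\frac12$-Lipschitz. Then $(\mathcal B)$ holds.

For $\rho<R$ we have $\gamma'(\rho)=-1/\rho$ and $\gamma''(\rho)=1/\rho^2$. Hence for $0<\|x\|<R$
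$$\nabla^2N_1(x)[h,h]=2\gamma(\|x\|)Q(h)+O(\|h\|^2).$$
So (2.18) applies to $N_1$ on the ball of radius $R$, again with $\sigma(x)=\|x\|$. Moreover $h^\top Q(h)=0$, so Taylor's formula gives
$$h^\top\{N_1(a+h)-N_1(a)-\nabla N_1(a)h\}=O(\|h\|^3).$$
Expanding $\|\mu_1(a+h)-\mu_1(a)\|^2-\|\nabla\mu_1(a)h\|^2$ and using these two bounds proves $(\mathcal L_R)'$.

#### 2.4.2 The first model

If $\|X\|\le1/2$, the map $\upsilon\mapsto X-\kappa_1N_1(\upsilon)$ is a contraction of the unit ball. Its fixed point solves $\mu_1(\upsilon)=X$ and is therefore $\tilde\upsilon$.

Suppose that $\|\xi\|^2$ and $\sum_{j\ge2}\xi_j^2$ are typical. Then $\|\tilde\upsilon\|\le2\|X\|\le Cr$ and $\|\tilde\upsilon-X\|\le Cr^{3/2}$. It follows that $\sum_{j\ge2}\tilde\upsilon_j^2\ge cr^2$. Since $r\le R$ and $r\le n^{-1/4}$, we also have $\gamma(\|\tilde\upsilon\|)\ge\gamma(Cr)\ge c\Gamma$. Therefore
$$\Delta_F\ge\sqrt n\,|\tilde\upsilon_1-X_1|=\kappa_1\sqrt n\,\gamma(\|\tilde\upsilon\|)\sum_{j\ge2}\tilde\upsilon_j^2\ge c\sqrt n\,\Gamma r^2=c\varepsilon .$$

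#### 2.4.3 The second model

Write $Y=(X,X')$, and suppose that $n\|X\|^2$ and $n\|X'\|^2$ are typical. From $\mathcal L(\tilde\upsilon)\ge\mathcal L(0)$ we get $\|\tilde\upsilon\|\le2\|Y\|\le Cr$. The likelihood equation reads
$$\tilde\upsilon-X=\nabla N_2(\tilde\upsilon)^\top\bigl(X'-N_2(\tilde\upsilon)\bigr).$$
It shows that $\|\tilde\upsilon-X\|\le Cr^{3/2}$. Since $\|X\|\ge cr$, this implies $\|\nabla N_2(\tilde\upsilon)-\nabla N_2(X)\|\le Cr$. Hence
$$\sqrt n(\tilde\upsilon-X)=\sqrt n\,\nabla N_2(X)X'+O(d/\sqrt n),\qquad \nabla N_2(X)=\|X\|^{1/2}\Bigl(I_d+\frac{XX^\top}{2\|X\|^2}\Bigr).$$

Given $X$, the $\theta$-component of the main term is centered Gaussian with covariance at least $\|X\|I_p$. Its squared norm is thus at least $p\|X\|/L$ with probability at least $0.99$. Altogether,
$$\Delta_F\ge c\sqrt{pr}-Cd/\sqrt n$$
with probability at least $0.97$. If $\sqrt{pr}\ge\varepsilon$, the last term is at most $C\sqrt{pr}/\log n$, and the claim follows. ∎

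### 2.5 Proof of Theorem 2.4

#### 2.5.1 The third model

For every unit vector $v$ we have $\|\Phi\|=\|\partial_v\Phi\|=1$ and $\|\partial_v^2\Phi\|=\sqrt3$. So the second component of $\mu_3$ satisfies the assumptions of (2.18) with $\sigma\equiv s$. This gives $(\mathcal B)$ and $(\mathcal L_R)'$.

Take $\kappa=1/(4L)$ and $x=X/s$. The vectors $\partial_j\Phi(x)$ are orthonormal. So, given $X$, the vector $\zeta=(W(\partial_j\Phi(x)))_{j\le d}$ is standard normal. We evaluate the likelihood at
$$\upsilon=X+sy,\qquad y=\kappa\zeta/\sqrt{ns}.$$

Suppose that $\|\xi\|^2$, $\|\xi_\theta\|^2$ and $\|\zeta\|^2$ are typical. Then $\|y\|^2\le\kappa Ld/\sqrt{pn}\le1$ and $\|X_\theta\|\ge2s$. Hence $\upsilon\in\Upsilon$, and the cutoff $\chi$ equals one at $\upsilon$. On $\{\theta=0\}$ the model is linear, so $\breve L(0)-\mathcal L(0)=\|\xi_\eta\|^2/2$. It follows that
$$2\breve L(\tilde\theta)-2\breve L(0)-\|\xi_\theta\|^2\ge2\sqrt n\,s^{3/2}\,W(\Phi(x+y))-ns^2\|y\|^2-ns^3 .$$

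We have $\langle\Phi(x+y),\partial_j\Phi(x)\rangle=y_je^{-\|y\|^2/2}$. So, given $(X,\zeta)$, the variable $W(\Phi(x+y))$ is Gaussian with mean $e^{-\|y\|^2/2}y^\top\zeta\ge y^\top\zeta/2$. With conditional probability at least $1/2$ it is no smaller than its mean. In that case the right side above is at least
$$\kappa s\|\zeta\|^2-\kappa^2s\|\zeta\|^2-\kappa^2ps\ \ge\ \frac{\kappa sd}{2L}\ =\ \frac{\kappa^2}{2L}\,d\sqrt{p/n}.$$
The total probability is at least $0.97/2>1/3$.

#### 2.5.2 The first model

We have $\mu_1(0,\eta)=(G(\eta)e_1,\eta)$, where $G(\eta)=\kappa_1\gamma(\|\eta\|)\|\eta\|^2$ is $\frac12$-Lipschitz. If $\|X\|\le1/2$, the full model fits $X$ exactly. Then $\Delta_W=|m-\xi_1^2|$ with
$$m=n\min_{\|\eta\|\le1}\bigl\{(X_1-G(\eta))^2+\|X_\eta-\eta\|^2\bigr\}.$$

Put $w=\sqrt n\,G(X_\eta)\ge0$. The choice $\eta=X_\eta$ bounds $m$ from above. The Lipschitz property and the Cauchy–Schwarz inequality bound it from below. Together they give
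$$\tfrac45(\xi_1-w)^2\le m\le(\xi_1-w)^2 .$$

If $w\le1$ and $\xi_1\ge1$, then $m-\xi_1^2\le-w$. If $w>1$ and $-1\le\xi_1\le0$, then $m-\xi_1^2\ge4/5$. Since $\xi_1$ is independent of $X_\eta$, the relevant event for $\xi_1$ has conditional probability at least $0.15$ in either case.

Finally, $d-p\ge d/2$. So $\|X_\eta\|\asymp r$ and $w\ge c\varepsilon$ whenever $\|\xi_\eta\|^2$ is typical. Hence $\Delta_W\ge c\min(1,\varepsilon)$ with probability at least $0.99\cdot0.15-\mathbb P(\|X\|>1/2)$, which exceeds $1/10$ for large $n$. ∎
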